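# Absorbing Clauses: a Shorter Route to the Complexity of Finite-Horizon Hidden Model MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A manager who sees the state of an ecosystem, but does not know which of several models governs it, faces a hidden model MDP (hmMDP). Chadès et al. (2012) showed that deciding whether some policy beats a given threshold over a finite horizon is PSPACE-complete. We give a short proof of this theorem, under the standard convention that the horizon is written in unary. Given a quantified Boolean formula, we build one MDP that walks through its literals, and obtain each candidate model by making the literals of one clause absorbing. The loss of a policy is then proportional to a count of falsified clauses, so one equation proves both directions of the reduction. Hardness holds with two actions, a uniform prior, a reward shared by all models and any fixed rational discount factor in $(0,1]$. The only result we import is the PSPACE-completeness of quantified Boolean formulas.

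## Introduction

Experts often disagree about how a population will respond to an intervention, and managers must act while they find out who is right. Chadès et al. (2012) formalized this form of adaptive management as an hmMDP and showed that, over a finite horizon, it is as hard as a general partially observable MDP (POMDP). Their reduction uses time-dependent rewards and starts from State Disambiguation, whose hardness requires a reduction of its own (Conitzer and Sandholm 2003).

More direct arguments start from quantified Boolean formulas (QBF). They rest on an idea of Papadimitriou and Tsitsiklis (1987): hide a random clause, let the decision-maker set the existential variables, and let coins set the universal ones. That construction duplicates states to record whether the clause has been satisfied. Steimle, Kaufman, and Denton (2021) carry it over to MDPs with several models, and Bovy et al. (2026) adapt it to related classes. The simplest version we know is due to van der Vegt, Jansen, and Junges (2023). It is stated for almost-sure reachability, but it is acyclic and so applies to finite horizons too. It uses three states per variable, three actions, a target and a sink, and it is verified through the solution trees of the formula.

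In this paper we keep the hidden clause and remove most of what surrounds it. We also borrow the view of an assignment as a path through literals, and of a clause as a set to be visited, from Fijalkow and Horn (2010) and Randour, Raskin, and Sankur (2015). The simplification lies in two steps.

- **A satisfied clause stops the process where it stands.** Nothing has to be recorded or routed to a target. The models are copies of one MDP that differ only in which states are absorbing, and the only states other than literals are a start and an end.
- **The value of every policy is computed exactly.** Only the trajectories that never stop contribute, and those that can occur all have the same weight. Counting them replaces separate arguments for true and false formulas.

The next section defines the problem, states the theorem and proves hardness. The following one proves membership in PSPACE. We close with a small example and a discussion.

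## Hidden Model MDPs

### Definition of the Problem

An hmMDP is a tuple $\langle X, Y, A, \{p_y\}_{y\in Y}, \{r_y\}_{y\in Y}, H, \gamma, b_0\rangle$, where:

- $X$ is a finite set of observed states, with a given initial state $x_0$;
- $Y$ is a finite set of models and $b_0$ is a distribution over $Y$;
- $A$ is a finite set of actions;
- $p_y(x'|x,a)$ and $r_y(x,a)$ are the transition probabilities and rewards of model $y$;
- $H$ is the horizon and $\gamma\in[0,1]$ is the discount factor.

The model $y$ is drawn once from $b_0$ and is not shown to the manager. A policy $\pi$ chooses $a_t=\pi(x_0,\dots,x_t)$. Past actions need not be listed, since past states determine them. The value of $\pi$ is

$$V^\pi=E\Big[\sum_{t=0}^{H}\gamma^t\, r_y(x_t,a_t)\Big].$$

A randomized policy is a mixture of these finitely many policies (draw all its random choices in advance), so it cannot beat the best of them. We will also see that policies depending only on the time, the state and the belief reach the same optimum.

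The data are given as tables of binary rationals, and $H$ is written in unary. A polynomially bounded horizon is the setting of the POMDP theorem of Papadimitriou and Tsitsiklis (1987), on which the upper bound of Chadès et al. rests. See also Brice et al. (2026) on this convention.

### Complexity of hmMDPs

**Proposition 1.** *Given an hmMDP with a finite horizon written in unary and a rational $G$, it is* PSPACE*-complete to decide whether some policy has $V^\pi>G$. The same holds for $V^\pi\ge G$. For every fixed rational $\gamma\in(0,1]$, both problems remain hard with two actions, a uniform $b_0$ and a reward function shared by all models.*

Membership is proved in the next section. For hardness we use the following problem, which is PSPACE-complete (Stockmeyer and Meyer 1973; Papadimitriou 1994, Theorem 19.1).

**Definition 1** (QBF)**.** *An instance consists of:*

- *Variables $v_1,\dots,v_n$, quantified in this order, of which $k$ are universal and the others existential. We write $L_t=\{v_t,\neg v_t\}$.*
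- *A set of $m\ge1$ clauses, each of which is a set of literals.*

*An* assignment *is a sequence $\sigma=(\ell_1,\dots,\ell_n)$ with $\ell_t\in L_t$. It* misses *a clause $C$ if no $\ell_t$ lies in $C$. A* strategy *chooses $\ell_t$, for each existential $v_t$, as a function of $\ell_1,\dots,\ell_{t-1}$, and $\sigma$* follows *the strategy if it agrees with these choices. The problem is to decide whether the formula is true, that is, whether there is a strategy such that no assignment following it misses a clause.*

*Proof of hardness.* Let $\varepsilon=\gamma^{n+1}/(m2^k)$. The following instance can be built in polynomial time.

- The states are the $2n$ literals, $x_0=\mathsf{start}$ and $\mathsf{end}$. The actions are $\mathsf{true}$ and $\mathsf{false}$.
- By default, the process moves along
$$\mathsf{start}\to L_1\to\cdots\to L_n\to\mathsf{end}$$
and then stays at $\mathsf{end}$. The literal entered in $L_t$ is chosen by the action if $v_t$ is existential, and by a fair coin if $v_t$ is universal.
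- The models are the clauses, with $b_0$ uniform. Model $C$ has the default dynamics, except that **the literals of $C$ are absorbing**.
- The reward is $-1$ at $\mathsf{end}$ and $0$ elsewhere.
- $H=n+1$ and $G=-\varepsilon/2$.

Reading $\pi(\mathsf{start},\ell_1,\dots,\ell_{t-1})$ as the value of an existential $v_t$ turns each policy $\pi$ into a strategy, and every strategy arises in this way.

Reaching $\mathsf{end}$ takes $H$ moves. The only trajectories with a nonzero return are therefore $(\mathsf{start},\sigma,\mathsf{end})$, with $\sigma$ an assignment, and each returns $-\gamma^{n+1}$. In model $C$, such a trajectory is impossible if $\sigma$ does not follow $\pi$ or contains a literal of $C$. Otherwise its probability is $2^{-k}$, one factor $1/2$ per coin. Averaging over the $m$ models gives

$$V^\pi=-\varepsilon\cdot\#\{(\sigma,C):\ \sigma\text{ follows }\pi\text{ and misses }C\}. \tag{1}$$

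By Definition 1, the formula is true exactly when this count is zero for some $\pi$. Since the count is a nonnegative integer, its vanishing is equivalent to $V^\pi>G$, and also to $V^\pi\ge G$. □

## Solution in Polynomial Space

The upper bound is the usual depth-first evaluation of Bellman's recursion. Leaving beliefs unnormalized avoids division and makes the numbers easy to bound.

*Proof of membership.* For a vector $w$ of nonnegative weights on $Y$, set $W_{H+1}(x,w)=0$ and, for $t\le H$,

$$W_t(x,w)=\max_{a\in A}\Big[\sum_{y}w(y)\,r_y(x,a)+\gamma\sum_{x'}W_{t+1}(x',w^{xax'})\Big], \tag{2}$$

where $w^{xax'}(y)=w(y)\,p_y(x'|x,a)$.

A policy starting from $x$ at time $t$ consists of a first action and a freely chosen continuation for each next state $x'$. By backward induction, $W_t(x,w)$ is thus the maximum, over such policies, of the $w$-weighted sum of the expected returns in the individual models. The optimal value is $W_0(x_0,b_0)$.

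Evaluate (2) depth first and compare the result with $G$. At most $H+2$ calls are open at once. Each stores $t$, $x$, $w$, two loop indices, a partial sum and a running maximum.

Let $D$ be the product of all denominators in the input, and let $R$ be the largest absolute reward. Every stored weight or value is a sum of products of at most $2H+2$ input numbers, hence an integer multiple of $D^{-(2H+2)}$. Since $\sum_{x'}w^{xax'}=w$, weights stay in $[0,1]$, and values and partial sums are at most $(H+1)R$ in absolute value. With $H$ in unary, all these numbers have polynomially many bits. □

This completes the proof of Proposition 1. Multiplying $w$ by a positive constant multiplies the bracket in (2) by the same constant. An optimal action can therefore be chosen from $t$, $x$ and the normalized $w$, which is the current belief. So the proposition also holds for belief-based policies, which may depend on the time step as usual over a finite horizon.

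## Management with Two Experts

Consider the formula $\forall v_1\exists v_2\,(v_1\vee v_2)\wedge(\neg v_1\vee\neg v_2)$, also used as an example by van der Vegt, Jansen, and Junges (2023), and take $\gamma=1$. Think of the walk as the decline of a population and of $\mathsf{end}$ as its extinction. Expert 1 believes that the decline halts in states $v_1$ and $v_2$. Expert 2 believes that it halts in $\neg v_1$ and $\neg v_2$. Chance makes the first move and the manager makes the second. Here $\varepsilon=1/4$, and Equation (1) gives:

| Rule for $v_2$ | Pairs $(\sigma,C)$ counted | Value |
|---|---|---|
| opposite of $v_1$ | 0 | $0$ |
| always true, or always false | 1 | $-1/4$ |
| same as $v_1$ | 2 | $-1/2$ |

The manager does learn about the model, because leaving a state refutes every expert who declared it absorbing. The proof never has to track this. While the process keeps moving, the history is just the list of literals visited, and once it stops, no decision matters.

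## Discussion

The reduction has three ingredients: models that disagree about transitions, a choice between two actions, and a coin. With a unary horizon, none can be dropped unless NP = PSPACE.

- If all models share their transitions, the problem is an ordinary MDP with reward $\sum_y b_0(y)r_y$, solvable in polynomial time.
- If there is only one action, it suffices to evaluate $|Y|$ Markov chains.
- If all models are deterministic, the problem is in NP. One guesses a state-action trajectory for each model, checks that equal histories receive equal actions, and computes the weighted return.

The hard instances also need very little disagreement. QBF remains PSPACE-complete with at most three literals per clause (Stockmeyer and Meyer 1973). Proposition 1 therefore holds even when all experts accept the same rewards and the same default dynamics, and each departs from those dynamics only by naming at most three states in which the system stays put.
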